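\documentclass[a4paper,10pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}

\newcommand{\bbox}{\rule{2mm}{2mm}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\job}[1]{\langle #1\rangle}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\BR}{\phi_{BR}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}{Fact}

\title{Lower Bounds for Model Checking Timeout Programs\\ that Never Observe Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Misra and Roy introduced the logic TLTL and studied its model checking problem
over timeout Kripke structures. We prove tight lower bounds that use one fixed
bounded response formula and only \emph{open-loop} structures, whose control
learns nothing about the clock or the timeouts. We assume that all $n$ timeouts
start at $0$, and that each discrete step adds a positive integer, written in
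binary, to one minimal timeout. Model checking is then PSPACE-complete for every
fixed $n\ge2$, and EXPSPACE-complete when $n$ is given in binary. Whether the
formula holds for all $n\ge2$ is undecidable, even if the only increments are
$1$, $2$ and $18$. With another fixed formula, which inspects just $38$
consecutive events, the increments $1$ and $18$ suffice. With a single increment
the problem is decidable for every formula. Open-loop structures describe greedy
list scheduling. We deduce that it is undecidable whether a regular set of job
lists over $\{1,2,18\}$ contains a list that Graham's rule balances perfectly on
some number $n\ge2$ of machines.
\end{abstract}

{\sf Keywords:} Timeout systems, Model checking, Bounded response, List
scheduling, Lower bounds, Undecidability

\section{Introduction}\label{intro}

A timeout based model of a real-time system~\cite{DS04} keeps, for each of $n$
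processes, the time of its next action. The clock jumps to the least of these
values, a process that is due acts, and its timeout is set further ahead. Misra
and Roy~\cite{MR10} designed the logic TLTL for such models, and represented
programs by \emph{timeout Kripke structures}. Their running example of a
specification is the bounded response formula
\[
\BR:\qquad \forall t.\,\Box\bigl(p\wedge(x=t)\Rightarrow
\Diamond(q\wedge(x\le t+5))\bigr),
\]
where $x$ is the clock. They state that model checking is PSPACE-complete, and
that it takes time linear in the structure and exponential in the formula. Their
lower bound comes from the validity problem, so all of its hardness lies in the
formula. One may therefore hope that short formulas are easy to check. Since a
structure does not name its timeouts, one may even hope to check it for all $n$
at once.

We show that both hopes fail, already for programs that receive no feedback from
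their timeouts. An \emph{open-loop} program is a finite automaton that emits
increments. It cannot find out which timeout expired, whether two expired
together, or whether any time has passed. If we read the increments as job
lengths and the timeouts as machine loads, we get Graham's list scheduling
rule~\cite{Gra66}: each job goes to a least loaded machine. The timing still
depends on $n$. For example, if all jobs have length $6$, the seventh job starts
$6$ units after the sixth when $n\in\{2,3,6\}$, and together with it when
$n\in\{4,5\}$.

Suppose that all timeouts start at $0$ and that one is updated at a time. For
open-loop programs and the formula $\BR$ we obtain the following classification.
\begin{center}
\begin{tabular}{llll}
Number of timeouts & Increments & Complexity & \\ \hline
$n=1$ & binary & polynomial time & Theorem~\ref{thm-fixed}\\
any fixed $n\ge2$ & binary & PSPACE-complete & Theorem~\ref{thm-fixed}\\
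$n$ given in unary & unary & PSPACE-complete & Theorem~\ref{thm-input}\\
$n$ given in binary & binary & EXPSPACE-complete & Theorem~\ref{thm-input}\\
all $n\ge2$ & $1,2,18$ & $\Pi^0_1$-complete & Theorem~\ref{thm-three}
\end{tabular}
\end{center}
For general TLTL formulas, the last problem becomes undecidable at exactly two
distinct increments (Theorem~\ref{thm-two}).

The difficulty is that an open-loop program cannot test anything. Every path of
its control graph is realized for every $n$. A violation of $\BR$ only witnesses
one long wait, and this single observation has to certify an arbitrarily long
computation. Our method is to start from the violation and run the program
\emph{backwards}. Although a job can always be performed, it cannot always be
undone. We build words that can be undone in at most one way, and only if a
chosen condition holds. These words serve as guarded instructions.

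Section~\ref{model} fixes the model, and Section~\ref{compare} compares it with
earlier work. Section~\ref{back} develops the backward rules.
Section~\ref{complexity} proves the complexity bounds, and Section~\ref{undecide}
the undecidability results. Section~\ref{discussion} draws the consequences for
the bounds of~\cite{MR10}.

\section{Timeout Programs and their Specifications}\label{model}

\subsection{Timeout Programs}

A timeout Kripke structure (TKS) $K$ has finitely many locations, each labeled by
a set of propositions. Some locations are initial. There are \emph{delay edges}
and \emph{discrete edges}, and each discrete edge carries a finite interval of
positive integers, its \emph{increments}.

For $n\ge1$, a state of the system $K[n]$ consists of a location, a clock value
$x\in\N$, and a multiset $X$ of $n$ natural numbers, the timeouts. We put
$y=\min X$. Initially the clock and all timeouts are $0$.
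\begin{itemize}
\item A delay edge may be taken when $x<y$. It sets $x$ to $y$.
\item A discrete edge may be taken when $x=y$. It replaces one copy of $y$ in $X$
by $y+\delta$, where $\delta$ is one of its increments.
\end{itemize}
A \emph{computation} is an infinite run from an initial state. The clock diverges
along every computation, since increments are positive and no two delays are
consecutive.

These are the steps of~\cite[Section 6.1]{MR10}, with bounded increments. That
definition leaves the initial timeouts open, and we set them to $0$. It updates
one timeout per step, and we follow it in this, although a footnote
in~\cite[Section 6.2]{MR10} updates all minimal timeouts together.

We call $K$ \emph{open-loop} if each discrete edge has a single increment, every
location has a delay self-loop, and there are no other delay edges. Each infinite
path of discrete edges from an initial location then yields exactly one
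computation of $K[n]$, for every $n$. We describe such a structure by its
discrete edges alone, as a finite automaton. The letter $\job\delta$ stands for
the increment $\delta$, and we call it a \emph{job}.

\subsection{Specifications}

A TLTL formula has the form $\psi=\forall t_1\ldots t_k.\,\phi$. Here $\phi$ is
an LTL formula over propositions and the constraints $x<y$, $x=y$, $x\sim c$ and
$x\sim t_j+c$, with ${\sim}\in\{<,=,>\}$ and $c\in\N$. The static variables $t_j$
range over all of $\N$. We write $K[n]\models\psi$ if every computation of $K[n]$
satisfies $\phi$ for all their values.

The upper bounds that we need are routine. The \emph{trace} of a computation
records, for each state, its propositions, whether $x=y$, and the amount by which
the next step advances the clock.

\begin{Lemma}\label{upper}
For each $\psi$ one can construct a B\"uchi automaton, independent of $n$, that
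accepts the trace of a computation iff the computation violates $\psi$. Whether
$K[n]\models\psi$ is decidable in space polynomial in $n+|K|+|\psi|$.
\end{Lemma}
{\bf Proof.} Let $C$ be the largest constant of $\psi$. The automaton stores
$\min(x,C+1)$. For each $j$ it stores $\bot$ while $x<t_j$, and
$\min(x-t_j,C+1)$ afterwards. Initially it guesses $0$ or $\bot$. On a delay of
length $d$ it may replace $\bot$ by $\min(e,C+1)$ for any $0\le e<d$. Acceptance
requires every $\bot$ to disappear. These data and the trace determine all atoms,
so the usual automaton for $\neg\phi$~\cite{VW94} can run alongside. A state has
polynomially many bits in $|\psi|$.

To generate the traces of $K[n]$, it suffices to store the location and the $n$
differences between the timeouts and the clock. No difference exceeds the largest
increment. We guess an accepting lasso in the product and apply Savitch's
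theorem~\cite{Sav70}. \hfill\bbox

\section{A Comparison with Other Models}\label{compare}

\subsection{Clocks, Timers and Counters}

The closest result for a fixed number of timeouts is due to Fearnley and
Jurdzi\'nski~\cite{FJ15}. They proved that reachability is PSPACE-complete for
bounded one-counter automata, and hence for timed automata with two clocks. We
reduce from their theorem. Bruy\`ere et al.~\cite{BPSV23} proved
PSPACE-completeness for automata with timers, using one timer per tape square. In
these models the timing, or the counter value, decides which transitions the
control can take. In an open-loop program it never does.

Jaax and Kiefer~\cite{JK20} removed the tests from bounded one-counter automata
by using affine updates, under which a wrong value leaves the legal range for
good. That method is not available here. With two timeouts at distance $d$, the
job $\job\delta$ produces the distance $|d-\delta|$, so errors are never
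amplified and the distance stays bounded.

\subsection{Networks of Timed Processes}

Abdulla and Jonsson~\cite{AJ98} showed that safety is decidable for networks of
arbitrarily many processes with one clock each. Their processes are never forced
to act, whereas a timeout stops the clock until it is served. Urgency of this
kind is known to cause undecidability: Jacobsen, Jacobsen and
M{\o}ller~\cite{JJM09} proved it for coverability in timed-arc Petri nets with
invariants. The transitions of those nets test the presence and the ages of
tokens. Theorem~\ref{thm-three} shows that urgency suffices without any test.

\subsection{Scheduling and Packing}

Hardness results for list scheduling are known for conditional acyclic task
graphs~\cite{MMSSS20}, and for finding an optimal schedule from a nearly optimal
greedy order~\cite{BEFMX26}. The problem nearest to ours in spirit is that of
Hoogeboom and Kosters~\cite{HK04}. They proved it undecidable whether a sequence
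of Tetris pieces generated by a finite automaton can leave the board empty. Their
automaton prescribes the position of each piece, and the board is a memory of
unbounded height. Our automaton has no control over placement, and in
Section~\ref{undecide} no two loads ever differ by more than $18$.

\section{Running a Timeout Program Backwards}\label{back}

Fix $n\ge2$ and a largest increment $P\ge6$. We abbreviate $a=\job1$ and
$b=\job P$.

\subsection{Profiles}

A \emph{profile} is a multiset $X=\{\tau_1\le\dots\le\tau_n\}$ of integers with
$\tau_n-\tau_1\le P$, considered up to translation. For $1\le\delta\le P$,
replacing $\tau_1$ by $\tau_1+\delta$ gives another profile, $X\cdot\job\delta$.
We extend this notation to words. Put
\[
\tau_0=\tau_n-P,\qquad g_i=\tau_{i+1}-\tau_i\quad(0\le i<n).
\]
This identifies profiles with vectors in $\N^n$ whose sum is $P$.

We draw a profile as a \emph{ring} of $n$ cells, numbered modulo $n$, with a
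\emph{head} on some cell $h$ and $g_i$ \emph{pebbles} in cell $h+i$. Rotating the
whole picture does not change the profile. The passage from points on a circle to
the gaps between them is the familiar correspondence between exclusion and
zero-range processes~\cite{EH05}. Two profiles have names:
\begin{itemize}
\item $Z=\{0,\dots,0\}$, the \emph{balanced} profile, has all pebbles in cell $h$;
\item $B=\{0,P,\dots,P\}$ has all pebbles in cell $h+1$.
\end{itemize}
We say that cell $i+1$ lies \emph{above} cell $i$. Let $g^\uparrow$ be the content
of the first nonempty cell among $h+1,\dots,h+n-1$. Let $g^\downarrow$ be the
content of the first nonempty cell among $h-1,\dots,h-n+1$. Both are $\infty$ if
there is no such cell.

\subsection{The Backward Rules}

We call $Y$ an \emph{outcome} of a word $w$ from $X$ if $Y\cdot\rev(w)=X$, where
$\rev$ is reversal. Thus the letters of $w$ are \emph{undone} from left to right.
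The outcomes of a language are those of its words. A word or language is
\emph{executable} from $X$ if it has an outcome.

\begin{Lemma}\label{rules}
Let $1\le\delta<P$.
\begin{description}
\item[$(r_1)$] The letter $b$ has exactly one outcome: the head moves to $h-1$.
\item[$(r_2)$] If $g_0\ge\delta$, one outcome of $\job\delta$ moves $\delta$
pebbles from $h$ to $h+1$. If $\delta<g^\uparrow$, no outcome of any other kind
exists.
\item[$(r_3)$] If $\delta<g^\downarrow$, then $\job{P-\delta}$ is executable iff
$g_0\ge\delta$. Its only outcome moves $\delta$ pebbles, and the head, from $h$
to $h-1$.
\item[$(r_4)$] If $g^\uparrow=1$, then $a$ has exactly one outcome not described
in $(r_2)$: the lone pebble counted by $g^\uparrow$ moves up one cell.
\end{description}
The head stays in place in $(r_2)$ and $(r_4)$.
\end{Lemma}
{\bf Proof.} The outcomes of a letter $\job\ell$ from $X$ are obtained by
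replacing one copy of $s+\ell$ by $s$, where
\begin{equation}\label{pre}
\tau_0\le s\le\tau_1\qquad\mbox{and}\qquad s+\ell\in X.
\end{equation}
Indeed, if $Y\cdot\job\ell=X$ and $s=\min Y$, then $X$ lies in $[s,s+P]$, which
gives (\ref{pre}). Conversely, under (\ref{pre}) the new multiset lies in
$[s,s+P]$, so it is a profile with minimum $s$.

$(r_1)$ For $\ell=P$, condition (\ref{pre}) says that $s=\tau_0$. The outcome is
$\{\tau_0,\dots,\tau_{n-1}\}$, with gaps $(g_{n-1},g_0,\dots,g_{n-2})$.

$(r_2)$ The choice $s=\tau_1-\delta$ is allowed iff $g_0\ge\delta$, and has the
stated effect. If $\delta<g^\uparrow$, then $\tau_1$ is the only value in $X$ that
is at most $\tau_1+\delta$, so there is no other choice.

$(r_3)$ We have $s+P-\delta\ge\tau_n-\delta$, and the only such value in $X$ is
$\tau_n$. So $s=\tau_0+\delta$, which is allowed iff $g_0\ge\delta$. The new gaps
are $(g_{n-1}+\delta,g_0-\delta,g_1,\dots,g_{n-2})$.

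$(r_4)$ For $\ell=1$ the only remaining choice is $s=\tau_1$. Let $i\ge1$ be least
with $g_i>0$, so that $\tau_{i+1}=\tau_1+1$. Lowering $\tau_{i+1}$ by one empties
cell $h+i$ and adds a pebble to cell $h+i+1$. This includes the case $i=n-1$, in
which $\tau_0$ is lowered as well. \hfill\bbox

\medskip
A \emph{ramp} of weight $k$, for $0\le k<P$, is a word
$\job{\delta_1}\cdots\job{\delta_r}$ with $\sum_i\delta_i=k$ and
$\delta_i\le1+\delta_1+\dots+\delta_{i-1}$ for all $i$. One example is $a^k$.
Successive powers of two, followed by a remainder, give a ramp of logarithmic
length. We write $\rho_k$ for this short ramp. Induction with $(r_2)$ gives the
following.

\begin{Fact}\label{ramp}
If cell $h+1$ holds at least two pebbles, a ramp of weight $k$ is executable iff
$g_0\ge k$. Its only outcome moves $k$ pebbles from $h$ to $h+1$.
\end{Fact}

A \emph{stone} is a group of three pebbles in one cell. Put
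$L_k=\job2\rho_{3k-2}$ for $1\le k\le P/3$, let $L_0$ be the empty word, and let
$L=L_1=\job2a$. By $(r_2)$ and Fact~\ref{ramp} we have:

\begin{Fact}\label{stone}
If every cell holds a whole number of stones, $L_k$ is executable iff cell $h$
holds at least $k$ stones. Its only outcome moves $k$ stones from $h$ to $h+1$.
Hence the outcomes of $(L+b)^*$ are all the distributions of the stones on the
ring, with the head anywhere.
\end{Fact}

\subsection{From Backward Executions to Violations}

Let $R$ be a regular language over $\job1,\dots,\job P$, given by a
nondeterministic automaton. Put $J(R)=\{a,b\}^*\,\rev(R)$, and choose a ramp
$\rho$ of weight $P-6$. Unless stated otherwise, $\rho=\rho_{P-6}$.

To define the open-loop structure $K_R$, take an automaton for
\[
J(R)\;\rev(\rho)\;b
\]
with one final location, which is entered only by the last $b$ and has no
outgoing edge. Label this location $p$. Add a $b$-edge from it to a new location,
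labeled $q$, which has a $b$-loop. No other location is labeled. The construction
takes polynomial time.

\begin{Lemma}\label{reduce}
Every profile has the form $Z\cdot w$ with $w\in\{a,b\}^*$. Moreover, the
following are equivalent:
\begin{enumerate}
\item $R$ is executable from $B$ on the ring of $n$ cells;
\item $Z\cdot w=Z$ for some $w\in J(R)\,b$;
\item $K_R[n]\not\models\BR$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} By $(r_1)$ and $(r_2)$, the letters $a$ and $b$ can gather all
pebbles of any profile under the head. This is the first claim. It shows that (1)
holds iff $Z\cdot w=B$ for some $w\in J(R)$. As $B$ is the only outcome of $b$
from $Z$, this is equivalent to (2).

A computation that avoids $p$ satisfies $\BR$. Consider one that reaches $p$. Let
$Y$ be its profile after the word from $J(R)$, and let
$X=Y\cdot\rev(\rho)=\{\tau_1\le\dots\le\tau_n\}$. Then $p$ first holds at time
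$\tau_1$, and $q$ first holds at time $\min(\tau_2,\tau_1+P)=\tau_2$. So $\BR$
fails iff $X$ has $g_1\ge6$. By Fact~\ref{ramp}, $\rho$ is executable from such an
$X$ iff $(g_0,g_1)=(P-6,6)$, and its only outcome is then $B$. Hence $\BR$ fails
iff $Y=B$. \hfill\bbox

\section{Complexity of Model Checking}\label{complexity}

\subsection{A Fixed Number of Timeouts}

A \emph{bounded one-counter automaton} has a finite control and a counter in
$[0,N]$, initially $0$, where $N\ge1$. Each transition adds an integer from
$[-N,N]$ to the counter, and is enabled only if the result lies in $[0,N]$. With
numbers in binary, reachability of a given control state is
PSPACE-complete~\cite{FJ15}. The formulation in~\cite{FJ15} also has interval
guards and a target value. These can be expressed by updates: subtracting and
then adding $k$ tests for a value at least $k$, and upper bounds are symmetric.

\begin{Theorem}\label{thm-fixed}
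For each fixed $n\ge2$, it is PSPACE-complete to decide whether $K[n]\models\BR$
for an open-loop $K$ with binary increments. For $n=1$ this takes polynomial
time.
\end{Theorem}
{\bf Proof.} Membership is Lemma~\ref{upper}. For $n=1$ the delays are the
increments themselves. Lowering all increments above $6$ to $6$ therefore does
not affect $\BR$, and the product in Lemma~\ref{upper} then has polynomial size.

For hardness, take a bounded one-counter automaton and put $P=3N+4$. Let $C(z)$
be the profile with $z$ pebbles in cell $h$ and $P-z$ in cell $h+1$, so that
$B=C(0)$. We represent the counter value $v$ by $C(3v+2)$. Both cells then hold at
least two pebbles.

\emph{Subtraction.} By Fact~\ref{ramp}, $\rho_{3k}$ is executable from $C(3v+2)$
iff $3k\le3v+2$, that is, iff $k\le v$. Its only outcome is $C(3(v-k)+2)$.

\emph{Addition.} Put $I_\delta=b^{n-1}\job{P-\delta}$. From $C(z)$, the prefix
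$b^{n-1}$ brings the head to cell $h+1$. Now $g^\downarrow=z$ if $z>0$, and
$g^\downarrow=\infty$ if $z=0$. Suppose that $\delta<z$ or $z=0$. By $(r_3)$,
$I_\delta$ is executable iff $z+\delta\le P$, and its only outcome is
$C(z+\delta)$.

Let $\rho_{3k}=\job{\delta_1}\cdots\job{\delta_r}$, and apply
$I_{\delta_1}\cdots I_{\delta_r}$ to $C(3v+2)$. The ramp condition gives
$\delta_i<z$ at every step. So this word is executable iff $3(v+k)+2\le3N+4$, that
is, iff $v+k\le N$. Its only outcome is $C(3(v+k)+2)$.

Replace each transition of the counter automaton by the corresponding word, make
the target state final, and prefix the resulting language by $I_2$. We obtain, in
polynomial time, a language $R$ that is executable from $B$ iff the target is
reachable. Lemma~\ref{reduce} completes the proof, since PSPACE is closed under
complement. \hfill\bbox

\subsection{The Number of Timeouts as Part of the Input}

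A \emph{cyclic machine} has a finite control and a circular tape of $m$ squares.
Its alphabet is $\{1,\dots,\gamma\}$ with $\gamma\ge2$, and every square initially
holds $1$. An instruction reads a symbol $i$, writes a symbol $j$, changes the
control state, and moves to the next square. Such a machine can write an end
marker and an input word, and then simulate one step of a Turing machine per
revolution. Reachability of a control state is therefore PSPACE-hard for $m$ in
unary, and EXPSPACE-hard for $m$ in binary.

We use $n=2\gamma m$ cells, each holding a whole number of stones. We list them
downwards from the head, which is the order in which the head visits them. Each
square is a block of $\gamma$ pairs of cells, and each pair is a \emph{flag}
followed by a \emph{store}. Every pair holds at least three stones in total. A
square holds the symbol $i$ if its $i$th flag has one stone and its other flags
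are empty. In particular, every store has at least two stones.

The main task is to produce a blank tape from $B$, although the program is too
small to count to $n$. Let $w_1,w_2,\dots$ be the periodic sequence that repeats
the block $1,2,0,3,0,3,\dots,0,3$ of length $2\gamma$. Put
\[
Q=w_1+\dots+w_{n-1}=3\gamma m-3,\qquad W=Q+1,\qquad P=3(Q+W),
\]
\[
\mathit{Blank}=(L+b)^*\;L_W\;
\{L_{w_1}b\,L_{w_2}b\cdots L_{w_r}b : r\ge0\}\;L_W .
\]
This language has an automaton with $O(\gamma+\log W)$ states.

\begin{Lemma}\label{blank}
$\mathit{Blank}$ has exactly one outcome from $B$. Listed downwards from the head,
its cells hold $w_1,\dots,w_{n-1},W$ stones.
\end{Lemma}
{\bf Proof.} Fact~\ref{stone} applies throughout. Let $e_1,\dots,e_n$ be the
cells, listed downwards from the position of the head at the first $L_W$. Stones
move from $e_{i+1}$ to $e_i$, and from $e_1$ to $e_n$. Call the factor $L_{w_i}b$
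\emph{round} $i$.

After the first $L_W$, cell $e_n$ holds at least $W$ stones, which is more than
half of them. It loses none before the head reaches it. The second $L_W$ therefore
requires $r\ge n-1$. For $i<n$, cell $e_i$ is unchanged between the first $L_W$
and round $i$, so it held at least $w_i$ stones just after the first $L_W$. There
are only $Q+W$ stones, so all these bounds are equalities. By Fact~\ref{stone},
the prefix $(L+b)^*L_W$ can produce this distribution.

After round $n-1$ the head is on $e_n$, and the cells
$e_n,e_1,\dots,e_{n-2},e_{n-1}$ hold
\[
W+w_1,\ w_2,\ \dots,\ w_{n-1},\ 0
\]
stones. If $r=n-1$, the second $L_W$ gives the stated outcome. Larger values of
$r$ fail. Indeed, $n\ge4$ and $W\ge4$. After round $n$ the head is on $e_1$, which
has only $w_2=2$ stones, too few for $L_W$. After round $n+1$ it is on $e_2$,
which has $w_3=0$ stones, too few for $L_W$ and for round $n+2$. \hfill\bbox

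\begin{Theorem}\label{thm-input}
Given an open-loop $K$ and a number $n$, deciding whether $K[n]\models\BR$ is
EXPSPACE-complete if all numbers are in binary. It is PSPACE-complete if all
numbers are in unary.
\end{Theorem}
{\bf Proof.} The upper bounds follow from Lemma~\ref{upper}. The outcome in
Lemma~\ref{blank} encodes the blank tape, with the head on the first flag of a
square. We translate an instruction that reads $i$ and writes $j$ into
\[
\alpha_1\beta_1b\ \cdots\ \alpha_\gamma\beta_\gamma b .
\]
Here $\alpha_i=\job{P-3}$ and every other $\alpha_k$ is $b$, while $\beta_j=L$ and
every other $\beta_k$ is empty.

The factor $\alpha_k\beta_kb$ changes only the $k$th pair, and brings the head to
the next flag. When $\alpha_i$ is reached, the store below the head has at least
six pebbles. By $(r_3)$, $\alpha_i$ is executable iff the $i$th flag has a stone,
and it moves that stone into the store. The word $\beta_j$ moves a stone from the
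$j$th store to the $j$th flag. So the translation is executable iff the square
holds $i$. In its only outcome the square holds $j$, and the head is on the first
flag of the next square. The total of each pair is preserved.

Let $R$ be $\mathit{Blank}$ followed by the translations of all control paths from
the initial state to the target. It is executable from $B$ iff the machine reaches
the target. Its automaton has size polynomial in the machine and $\log m$, and
$P=O(n)=O(\gamma m)$. Lemma~\ref{reduce} gives both lower bounds. \hfill\bbox

\section{Undecidability of Parameterized Model Checking}\label{undecide}

\subsection{2-counter Machines}

A 2-counter machine has a finite control and counters $c_1,c_2\in\N$, initially
$0$. Each transition increments a counter, decrements a positive counter, or
checks that a counter is zero. Whether the halting state is reachable is
$\Sigma^0_1$-complete~\cite{Min67}.

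In this section $P=18$, so there are six stones. We first simulate a machine with
the letters $a$ and $b$ alone, on a ring whose size $n\ge37$ is odd and whose
stones are suitably placed. We then show how to enforce these conditions.

\subsection{Encoding the Counters}

For $1\le e\le10$, put $M_e=a\,a\,b^e\,a$.

\begin{Lemma}\label{move}
Let $n\ge37$, and let every cell be empty or hold one stone. If cell $h$ is empty,
$M_e$ is not executable. Suppose that $h$ holds a stone and that $h+1$ and $h-e$
are empty. Then $M_e$ is executable iff all of $h-1,\dots,h-e$ are empty. In its
only outcome the stone has moved to $h+1$, and the head is on $h-e$.
\end{Lemma}
{\bf Proof.} By $(r_2)$, the first $a$ must move a pebble from $h$ to $h+1$. By
$(r_2)$ and $(r_4)$, the second $a$ has two outcomes. Either a second pebble
follows, leaving one in $h$, or the first pebble goes on to $h+2$, leaving two in
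$h$. Then $b^e$ brings the head to $h-e$, which is still empty. The last $a$ thus
needs $g^\uparrow=1$. This excludes the second outcome, and it excludes any stone
strictly between $h-e$ and $h$. In the remaining case $(r_4)$ moves the last
pebble from $h$ to $h+1$. \hfill\bbox

\medskip
Since stones are indistinguishable, we identify them by their spacing. We group
them into three \emph{couples}, the stones of couple $j\in\{1,2,3\}$ being $2j$
cells apart. Going up the ring we meet couples $1,2,3$ in turn, and their indices
are read cyclically. Let $D_j$ be the distance from the upper stone of couple $j$
to the lower stone of couple $j+1$, so that $D_1+D_2+D_3+12=n$. When all
$D_j\ge7$, we call this the \emph{arrangement} $[D_1,D_2,D_3]$. Put
\[
T_{j,e}=M_1\,b^{2j-1}M_e,\qquad T_j=T_{j,1},\qquad S_j=b^*\,T_j .
\]

\begin{Lemma}\label{couple}
Consider an arrangement with $n\ge37$, and suppose that $e=1$ or that $D_{j-1}-e$
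is odd. Then $T_{j,e}$ is executable iff the head is on the upper stone of couple
$j$ and $D_{j-1}>e$. In its only outcome couple $j$ has moved up one cell, and the
head is $e$ cells below the former position of the lower stone.
\end{Lemma}
{\bf Proof.} No two stones are adjacent. By Lemma~\ref{move}, $M_1$ succeeds iff
$h$ holds a stone, and it moves that stone up. The head then reaches $h-2j$, where
$M_e$ needs another stone. Only the stones of couple $j$ are $2j$ cells apart.

The stones below this couple lie at distance $D_{j-1}$ from its lower stone, at
distance $D_{j-1}$ plus an even number, and at distances of at least $16$. By the
hypothesis, none lies at distance exactly $e$. The cell above the lower stone is
empty as well, so Lemma~\ref{move} applies again. \hfill\bbox

\medskip
In particular, $S_j$ is executable from every arrangement, wherever the head is.
It increases $D_{j-1}$ by one and decreases $D_j$ by one.

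For odd $n\ge37$, we represent counter values with $c_1+c_2\le(n-37)/2$ by
\begin{equation}\label{enc}
[\,8+2c_1,\ \ 8+2c_2,\ \ n-28-2c_1-2c_2\,].
\end{equation}
Here $D_1$ and $D_2$ are even, and $D_3\ge9$ is odd. Put $e_1=e_2=9$ and $e_3=10$,
and define the tests
\[
\begin{array}{lll}
\mathit{Big}_j&=\ b^*\,T_{j+1,e_j}\,S_{j+2}\,S_j &\quad(j=1,2,3),\\[2pt]
\mathit{Zero}_j&=\ b^*\,T_{j+1}\,b^7\,T_j\,S_{j+2} &\quad(j=1,2).
\end{array}
\]
Each test moves every couple up exactly once. So all distances stay at least $7$
during the test, and are restored at its end. We can therefore apply
Lemma~\ref{couple} to each factor.
\begin{itemize}
\item $\mathit{Big}_j$ is executable from (\ref{enc}) iff $D_j>e_j$. For $j=1,2$
this says that $c_j>0$. For $j=3$ it says that $c_1+c_2<(n-37)/2$.
\item In $\mathit{Zero}_j$, the factor $T_j$ starts eight cells below the former
lower stone of couple $j+1$. So the test is executable iff $D_j=8$, that is, iff
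$c_j=0$.
\end{itemize}
The updates are
\[
\begin{array}{ll}
\mathit{Inc}_1=\mathit{Big}_3\,S_3S_3\,S_2S_2,\qquad &
\mathit{Inc}_2=\mathit{Big}_3\,S_3S_3,\\[2pt]
\mathit{Dec}_1=\mathit{Big}_1\,S_1S_1, &
\mathit{Dec}_2=\mathit{Big}_2\,S_2S_2\,S_1S_1.
\end{array}
\]
The language $\mathit{Inc}_j$ transfers two units from $D_3$ to $D_j$, and
$\mathit{Dec}_j$ transfers them back. In each case the initial test ensures that
all distances stay at least $8$ afterwards, and that the result has the
form~(\ref{enc}).

For a machine $\mathbb M$, replace each transition by its language, and let
$R_{\mathbb M}$ be the regular language of the control paths from the initial
state to the halting state. Induction along a path gives:

\begin{Lemma}\label{sim}
For odd $n\ge37$, the language $R_{\mathbb M}\subseteq\{a,b\}^*$ is executable
from $[8,8,n-28]$, with the head anywhere, iff $\mathbb M$ has a halting run on
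which $c_1+c_2\le(n-37)/2$ throughout.
\end{Lemma}

\subsection{Bounded Response with Three Increments}

\begin{Theorem}\label{thm-three}
Given an open-loop $K$ with increments in $\{1,2,18\}$, it is $\Pi^0_1$-complete
to decide whether $K[n]\models\BR$ for all $n\ge2$.
\end{Theorem}
{\bf Proof.} Membership follows from Lemma~\ref{upper}. Let $F=36!$ and
\[
\mathit{Start}=(b^F)^*\,L\ \ (L+b)^*\ \ L\,b^6L\,b^8L\,b^4L\,b^8L\,b^2L .
\]
From $B$, the word $b^{kF}$ puts the head on the stones iff $n$ divides $kF+1$. So
$(b^F)^*L$ is executable iff $n$ is coprime to $F$. As $n\ge2$, this forces $n$ to
be odd and at least $37$.

Next, $(L+b)^*$ distributes the stones arbitrarily. The last factor takes a stone
from each of the cells $h,h-6,h-14,h-18,h-26,h-28$ and moves it up. No stone is
taken twice, since $n\ge37$, and there are only six. Hence, for $n$ coprime to
$F$, the only outcome of $\mathit{Start}$ is the arrangement $[8,8,n-28]$.

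Put $R=\mathit{Start}\,R_{\mathbb M}$, and build $K_R$ with the ramp $a^{12}$. Its
increments are $1$, $2$ and $18$. By Lemmas~\ref{reduce} and~\ref{sim}, for
$n\ge2$ the system $K_R[n]$ violates $\BR$ iff $n$ is coprime to $F$ and
$\mathbb M$ has a halting run with $c_1+c_2\le(n-37)/2$ throughout. Such an $n$
exists iff $\mathbb M$ halts. \hfill\bbox

\medskip
It follows that no computable function of $|K|$ bounds the least $n\ge2$ for which
a violation occurs.

\subsection{Fewer Increments}

The increment $2$ was used only to place the stones. A formula can do this
instead, by prescribing the times of $38$ consecutive events. For $1\le i\le37$,
let $G_i=3$ if $i\in\{1,3,11,15,23,29\}$, and $G_i=0$ otherwise. With
$k_i=G_1+\dots+G_i$, let $\psi_0$ be the formula
\[
\forall t.\,\Box\Bigl(q_0\wedge(x=y)\wedge(x=t)\Rightarrow
\bigvee_{i=1}^{37}\Diamond\bigl(q_i\wedge(x=y)\wedge\neg(x=t+k_i)\bigr)\Bigr).
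\]
In the structures below the propositions $q_i$ occur only on a final chain of
locations. The formula thus sees no step of the simulation itself.

\begin{Theorem}\label{thm-two}
Given an open-loop $K$ with increments in $\{1,18\}$, it is $\Pi^0_1$-complete to
decide whether $K[n]\models\psi_0$ for all $n\ge2$. Given any TLTL formula $\psi$
and any TKS $K$ whose increments are all equal, it is decidable whether
$K[n]\models\psi$ for all $n\ge2$.
\end{Theorem}
{\bf Proof.} Membership in $\Pi^0_1$ again follows from Lemma~\ref{upper}. Put
$R=(bb)^*\,T_1S_2S_3\,R_{\mathbb M}$. Let $K$ emit a word of $J(R)$ and thereby
enter a chain of locations $\ell_0,\dots,\ell_{37}$ joined by $b$-edges. A last
$b$-edge leads to an unlabeled location with a $b$-loop. The proposition $q_i$
holds only at $\ell_i$.

Let $X$ be the profile on arrival at $\ell_0$. Let $s_i$ be the clock value in the
unique state at $\ell_i$ with $x=y$. Performing $b$ raises the least timeout by
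$g_1$ and, by $(r_1)$, moves the head up one cell. Hence $s_i-s_{i-1}$ is the gap
$g_{i\bmod n}$ of $X$. So $\psi_0$ fails iff $g_{i\bmod n}=G_i$ for
$1\le i\le37$.

This is impossible for $n\le36$. The equality $G_1+\dots+G_n=18$ would give
$n\ge29$, and then $G_{n+1}=0\ne G_1$. For $n\ge37$ it says that $X$ is
$[8,8,n-28]$, with the head three cells below the upper stone of couple $1$. From
there $b^{2k}T_1$ is executable iff $n$ divides $2k+3$, by Lemma~\ref{couple}.
Such a $k$ exists iff $n$ is odd, and $S_2S_3$ then restores the arrangement.
Finally, the prefix $\{a,b\}^*$ of $J(R)$ reaches every profile, by
Lemma~\ref{reduce}. Lemma~\ref{sim} now shows that $\psi_0$ fails for some $n\ge2$
iff $\mathbb M$ halts.

Suppose next that all increments equal $\delta$. The steps of every computation of
$K[n]$ then form the word $({\sf d}^n{\sf w})^\omega$, where ${\sf d}$ is a
discrete step and ${\sf w}$ is a delay of length $\delta$. A state satisfies $x=y$
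iff its next step is ${\sf d}$. The product of $K$ with the automaton of
Lemma~\ref{upper} is thus a B\"uchi automaton over $\{{\sf d},{\sf w}\}$ that
accepts this word iff $K[n]\not\models\psi$.

Acceptance depends on $n$ only through two relations on its states: being joined
by a path labeled ${\sf d}^n$, and being joined by such a path through an
accepting state. The pair of relations for $n+1$ is computable from the pair for
$n$, and there are finitely many pairs. So we check $n=2,3,\dots$ until a pair
repeats. \hfill\bbox

\section{Discussion}\label{discussion}

Call a job list \emph{perfectly balanced} on $n$ machines if Graham's rule,
started on empty machines, gives them all the same final load. This is the
condition $Z\cdot w=Z$ of Lemma~\ref{reduce}. Our reductions, together with a
search through pairs of a control state and a profile, therefore give a statement
that involves no logic.

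\begin{Corollary}
Given a nondeterministic finite automaton over job lengths in binary, consider
whether it accepts a list that is perfectly balanced on $n$ machines. This problem
is PSPACE-complete for each fixed $n\ge2$, and EXPSPACE-complete for $n$ in
binary. Whether there is such a list for some $n\ge2$ is undecidable, even for the
job lengths $1$, $2$ and $18$.
\end{Corollary}

The bounds stated in~\cite[Section 6.4]{MR10} rest on a product construction that
does not record the values of the timeouts. Our results show that, when one
timeout is updated per step, these values cannot be ignored. By
Theorem~\ref{thm-fixed}, no algorithm for two timeouts and binary increments is
polynomial in the structure, unless $\mathrm{PTIME}=\mathrm{PSPACE}$. By
Theorem~\ref{thm-input}, membership in PSPACE fails when $n$ is written in binary.

The first conclusion does not depend on our initial values, or on the range of the
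static variables, if general structures are allowed. Take the open-loop automaton
for $J(R)\,b$. Place a chain of $n$ discrete edges before it and another after it,
with no delay edges inside either chain. Such a chain can be passed only when all
timeouts are equal. Let the second chain end in a looping location labeled $p$.
Then $\Box\neg p$ fails iff some list in $J(R)\,b$ is perfectly balanced.

One case is left between Theorems~\ref{thm-three} and~\ref{thm-two}. We do not
know whether it is decidable that $\BR$ holds for all $n\ge2$ in an open-loop
program with two increments. The counters need only two. What is missing is a way
to place the stones, starting from $B$, without a third.

\begin{thebibliography}{BEFMX26}

\bibitem[AJ98]{AJ98} P.~A. Abdulla and B.~Jonsson. Verifying networks of timed
processes. In \emph{Proc. TACAS}, 1998.

\bibitem[BEFMX26]{BEFMX26} E.~Bampis, B.~Escoffier, D.~Fotakis, G.~Mitropoulos,
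and M.~Xefteris. What to predict for efficient scheduling on parallel machines.
arXiv:2611.13980, 2026.

\bibitem[BPSV23]{BPSV23} V.~Bruy\`ere, G.~A. P\'erez, G.~Staquet, and F.~W.
Vaandrager. Automata with timers. In \emph{Proc. FORMATS}, 2023.
arXiv:2305.07451.

\bibitem[DS04]{DS04} B.~Dutertre and M.~Sorea. Modeling and verification of a
fault-tolerant real-time startup protocol using calendar automata. In
\emph{Proc. FORMATS/FTRTFT}, 2004.

\bibitem[EH05]{EH05} M.~R. Evans and T.~Hanney. Nonequilibrium statistical
mechanics of the zero-range process and related models. \emph{Journal of
Physics A}, 38, 2005.

\bibitem[FJ15]{FJ15} J.~Fearnley and M.~Jurdzi\'nski. Reachability in two-clock
timed automata is PSPACE-complete. \emph{Information and Computation}, 243, 2015.
arXiv:1302.3109.

\bibitem[Gra66]{Gra66} R.~L. Graham. Bounds for certain multiprocessing
anomalies. \emph{Bell System Technical Journal}, 45, 1966.

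\bibitem[HK04]{HK04} H.~J. Hoogeboom and W.~A. Kosters. Tetris and decidability.
\emph{Information Processing Letters}, 89:267--272, 2004.

\bibitem[JJM09]{JJM09} L.~Jacobsen, M.~Jacobsen, and M.~H. M{\o}ller.
Undecidability of coverability and boundedness for timed-arc Petri nets with
invariants. In \emph{Proc. MEMICS}, OASIcs 13, pages 106--113, 2009.

\bibitem[JK20]{JK20} S.~Jaax and S.~Kiefer. On affine reachability problems. In
\emph{Proc. MFCS}, 2020. arXiv:1905.05114.

\bibitem[Min67]{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite
Machines}. Prentice-Hall, 1967.

\bibitem[MMSSS20]{MMSSS20} A.~Marchetti-Spaccamela, N.~Megow, J.~Schl\"oter,
M.~Skutella, and L.~Stougie. On the complexity of conditional DAG scheduling in
multiprocessor systems. In \emph{Proc. IPDPS}, 2020.

\bibitem[MR10]{MR10} J.~Misra and S.~Roy. A decidable timeout based extension of
propositional linear temporal logic. arXiv:1012.3704, 2010.

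\bibitem[Sav70]{Sav70} W.~J. Savitch. Relationships between nondeterministic and
deterministic tape complexities. \emph{Journal of Computer and System Sciences},
4, 1970.

\bibitem[VW94]{VW94} M.~Y. Vardi and P.~Wolper. Reasoning about infinite
computations. \emph{Information and Computation}, 115, 1994.

\end{thebibliography}

\end{document}
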